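# Local polynomial smoothers that reproduce only polynomials

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A local polynomial smoother of degree $p$ reproduces polynomials of degree at most $p$ at every bandwidth. Bandwidth-based structure recovery for additive models relies on the converse, that nothing else is reproduced. We show that the converse fails for the centred local linear smoother used in backfitting. With the Gaussian kernel, or any continuous symmetric kernel that is positive on $(-1,1)$ and zero elsewhere, there are smooth design densities under which a nonlinear function is reproduced exactly at a fixed bandwidth. In contrast, the converse holds for the kernel $u/\sinh u$, for every degree, every bandwidth and every compactly supported design on the line. With this kernel the residuals satisfy $p+1$ exact orthogonality relations, and they change sign at least $p+1$ times unless the response is a polynomial of degree at most $p$. For each $p\ge2$, this sign-change property characterizes $u/\sinh u$, up to scale, among continuous, symmetric, nonnegative kernels that are positive at zero and decay faster than every power.

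**Keywords**

Additive model; Backfitting; Chebyshev system; Kernel; Local polynomial; Residual; Sign change; Structure recovery

## 1. Introduction

The additive model for a response $Y$ and predictors $X=(X_1,\ldots,X_D)^{\mathrm T}$ is

$$Y=\alpha+\sum_{d=1}^D m_d(X_d)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathrm{var}(\varepsilon)=\sigma^2<\infty,\tag{1}$$

where each $m_d(X_d)$ has mean zero. It is often fitted by backfitting with local polynomial smoothers (Buja et al., 1989; Opsomer & Ruppert, 1997). Such a smoother has no bias for a polynomial of its own degree, however large the bandwidth. Wu & Stefanski (2015) turned this fact into a method of structure recovery. They minimize the residual sum of squares subject to a constraint on the sum of the inverse bandwidths, and declare a component polynomial when its inverse bandwidth is zero.

Their consistency argument needs the converse: a nonpolynomial component must leave a bias unless its bandwidth tends to zero. They assert this at degree zero and treat higher degrees by analogy. At degree zero the smoother is an average with nonnegative weights, so a maximum principle is available. At higher degrees the weights take both signs, and the usual bias expansions (Fan & Gijbels, 1996) say nothing about a fixed bandwidth. We therefore ask whether a local polynomial smoother reproduces only polynomials.

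Earlier work covers degree zero and regular designs. Xia (2009) used the Perron–Frobenius theorem to show that one is a simple eigenvalue of the local constant smoother on a connected design. Schoenberg (1953), Wilf (1964), Greville (1966) and Trench (1967) studied translation-invariant smoothing formulae, for which the reproduction of sinusoids can be read from a transfer function. For finite equally spaced series, Luati & Proietti (2010) identified $p+1$ polynomial eigenvectors and gave perturbation bounds for the eigenvalues. For general designs, Sidorenko & Riedel (2018) characterized the sign changes of the weights at a single fitting point, and Huang & Chen (2008) obtained an exact analysis of variance by integrating the local fits, which leads to a different, symmetric smoother. We know of no published result that determines the fixed points of a local polynomial smoother of positive degree for all designs and bandwidths.

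The answer depends on the kernel, and the kernel that behaves best in this respect is

$$K_*(u)=u/\sinh u,\qquad K_*(0)=1.$$

For compactly supported designs, Theorem 1 shows that its residuals obey a version of the normal equations of global polynomial regression. They change sign at least $p+1$ times unless the response is a polynomial of degree at most $p$. Theorem 2 shows that, for $p\ge2$ and under mild regularity conditions, no other rapidly decaying kernel has this sign-change property. Theorem 3 shows that with the Gaussian, Epanechnikov and similar kernels, the centred local linear smoother reproduces a nonlinear function under some smooth symmetric designs.

## 2. Local polynomial smoothing and backfitting

Throughout, a kernel is an even, continuous, nonnegative function $K$ with $K(0)>0$. A design is a probability measure $\mu$ on the line whose support is compact and contains at least $p+1$ points. It may be an empirical distribution or the distribution of a predictor. Let $\pi_p$ denote the polynomials of degree at most $p$, and write $v_p(x)=(1,x,\ldots,x^p)^{\mathrm T}$. Functions that agree $\mu$-almost everywhere are identified.

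For an inverse bandwidth $\lambda\ge0$ and $f\in L^2(\mu)$, the local fit at $t$ is

$$P_t=\arg\min_{P\in\pi_p}\int\{f(x)-P(x)\}^2K\{\lambda(x-t)\}\,d\mu(x).$$

It is uniquely defined when

$$\Delta(t)=\det\int v_p(x)v_p(x)^{\mathrm T}K\{\lambda(x-t)\}\,d\mu(x)$$

is positive. The smoother, its residual and the centred smoother are

$$Sf(t)=P_t(t),\qquad r=f-Sf,\qquad S^{\mathrm c}f=Sf-\int Sf\,d\mu .$$

At convergence, backfitting solves the equations

$$\hat m_d=S_d^{\mathrm c}\Big(Y-\bar Y-\sum_{k\ne d}\hat m_k\Big)\qquad(d=1,\ldots,D),\tag{2}$$

where $S_d^{\mathrm c}$ is the centred smoother for the observed values of $X_d$, with inverse bandwidth $\lambda_d$. Because of the centring, a component escapes bias whenever its residual is constant. It is therefore not enough to ask when $r=0$.

We control constant residuals by counting sign changes. Say that $r$ has at most $p$ sign changes if, for some $0\le k\le p$ and $z_1<\cdots<z_k$, the function $r(x)\prod_{j=1}^k(x-z_j)$ is almost everywhere nonnegative or almost everywhere nonpositive. Otherwise $r$ has at least $p+1$ sign changes. For a finite design this is the usual count after zeros are deleted. When $\lambda=0$ the residual is orthogonal to $\pi_p$, so it either vanishes or has at least $p+1$ sign changes. When $\lambda>0$ each value of $r$ comes from a different regression, and that argument no longer applies.

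## 3. The hyperbolic sine kernel

### 3·1. *Orthogonality and sign changes*

**Theorem 1.** *Let $K=K_*$, $p\ge0$ and $\lambda>0$. Let $\mu$ have compact support containing at least $p+1$ points, and let $f\in L^2(\mu)$. Then*

$$\int r(t)\,\Delta(t)\,e^{(2k-p)\lambda t}\,d\mu(t)=0\qquad(k=0,\ldots,p).\tag{3}$$

*Moreover, if $f\notin\pi_p$, then $r$ has at least $p+1$ sign changes; in particular, $r\ne0$.*

In (3), exponentials and the positive weight $\Delta$ replace the monomials of the ordinary normal equations. The exponentials form a Chebyshev system (Karlin & Studden, 1966), which forces a nonzero residual to oscillate. The more delicate assertion is that the residual is nonzero. We prove it by showing that a vanishing residual would allow $P_t$ to be continued to a bounded entire function of $e^{2\lambda t}$.

A member of $\pi_p$ has at most $p$ sign changes, so the following is immediate. At $\lambda=0$ it is a standard property of least squares.

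**Corollary 1.** *Let $K=K_*$ and $\lambda\ge0$, with $\mu$ and $f$ as in Theorem 1. If $f-Sf\in\pi_p$, then $f\in\pi_p$. Hence the fixed points of $S$ are the members of $\pi_p$, and those of $S^{\mathrm c}$ are the centred members of $\pi_p$. For a finite design, the eigenvalue one of $S$ has algebraic multiplicity exactly $p+1$.*

### 3·2. *Consequences for backfitting*

With $K_*$, a consistent backfit must shrink the bandwidth of every nonpolynomial component. This holds for any dependence among the predictors and any rule for choosing the bandwidths.

**Corollary 2.** *Consider a random sample of size $n$ from (1), with $D$ fixed, bounded predictors and continuous components. Suppose that the $d$th equation in (2) holds with kernel $K_*$, degree $p$ and a possibly data-dependent inverse bandwidth $\hat\lambda_d$. Suppose also that $n^{-1}\sum_i\{\hat m_k(X_{ik})-m_k(X_{ik})\}^2\to0$ in probability for every $k$. If $m_d\notin\pi_p$, then $\hat\lambda_d\to\infty$ in probability.*

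## 4. Uniqueness of the kernel

Call a kernel *oscillatory of degree $p$* if the residual of every $f\notin\pi_p$ has at least $p+1$ sign changes, for every $\lambda>0$ and every finite set of distinct, equally weighted points at which the local fits are defined. By Theorem 1, $K_*$ is oscillatory of every degree.

**Theorem 2.** *Let $K$ be even, continuous and nonnegative, with $K(0)>0$.*

(a) *If $K$ is oscillatory of some degree $p\ge1$, then $K$ is everywhere positive and $K(u)/u$ is log-convex on $(0,\infty)$.*

(b) *Suppose that $u^kK(u)\to0$ as $u\to\infty$ for every $k$, and let $p\ge2$. Then $K$ is oscillatory of degree $p$ if and only if $K(u)=cK_*(su)$ for some $c,s>0$.*

Part (a) excludes the Gaussian kernel and all continuous kernels of compact support, at every positive degree. Part (b) shows that, for rapidly decaying kernels, the property at any one degree $p\ge2$ implies it at all degrees. The restriction $p\ge2$ is necessary.

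**Proposition 1.** *The Laplace kernel $K(u)=e^{-|u|}$ is oscillatory of degree one.*

## 5. Standard kernels

For the kernels in common use, the failure extends from oscillation to reproduction itself.

**Theorem 3.** *Let $p=1$. Let $K$ be the Gaussian kernel, or an even continuous kernel that is positive on $(-1,1)$ and zero elsewhere. There are a compact symmetric interval $J$ and a nonempty set of symmetric designs on $J$, relatively open in the weak topology, with the following property. For each design in the set there exist $\lambda_0\in(0,1)$ and a continuous function $f\notin\pi_1$ such that $S^{\mathrm c}f=f$ at inverse bandwidth $\lambda_0$. The set contains designs with infinitely differentiable densities that are positive on $J$. If $K$ has $k$ continuous derivatives, then so has $f$.*

**Remark 1.** Take the triweight kernel, one of the smooth designs in Theorem 3, $D=1$, $m_1=f$ and normal errors. Conditions A1–A5 of Wu & Stefanski (2015) then hold at degree one. By the uniform convergence in the proof of Corollary 2, the local linear backfit at the fixed inverse bandwidth $\lambda_0$ converges uniformly to the nonlinear function $f$, and its mean squared residual converges to $\sigma^2$, both in probability. Thus the positive-bias step in the proof of their Proposition 1 does not extend to degree one under their conditions. This concerns a step in the argument; we make no claim about the limiting selection probabilities of their procedure.

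All proofs are given in the Appendix.

## 6. Extension to partially linear models

Consider $Y=m(X)+Z^{\mathrm T}\gamma+\varepsilon$, where the scalar $X$ is observed at $n\ge p+1$ distinct points. Profiling estimates $\gamma$ by minimizing $\|(I-S)(\mathbf Y-\mathbf Z\gamma)\|^2$, where $\mathbf Y$ and $\mathbf Z$ collect the observations. The minimizer is unique if and only if $(I-S)\mathbf Z$ has full column rank.

With $K_*$, Corollary 1 shows that this happens exactly when no nontrivial combination of the columns of $\mathbf Z$ lies in $\pi_p$. The same is true if the residuals are centred. At every bandwidth, therefore, the profile estimator is uniquely defined under the same condition as the least squares estimator with $m\in\pi_p$.

## 7. Discussion

The guarantees above cost little in efficiency. The density $2K_*(u)/\pi^2$ has variance $\pi^2/2$, and its square has integral $4/(3\pi^2)$. By the standard formula (Fan & Gijbels, 1996), the optimized asymptotic mean squared error of the local linear estimator at an interior point is about 9% larger than with the Epanechnikov kernel.

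Some questions remain open. Theorem 2 characterizes the sign-change property, and the weaker property of reproducing only polynomials may hold for a wider class of kernels. Part (b) does not cover kernels with power tails. Theorem 3 concerns the centred smoother of degree one under symmetric designs, and we have not determined whether the uncentred smoother with a standard kernel can have a nonpolynomial fixed point.

## Appendix

We use Andréief's identity: for functions $a_i,b_j$ $(i,j=1,\ldots,k)$ with integrable products,

$$\det\Big(\int a_ib_j\,d\nu\Big)=\frac1{k!}\int\det\{a_i(x_l)\}\det\{b_j(x_l)\}\,d\nu(x_1)\cdots d\nu(x_k).$$

### Proof of Theorem 1

Rescale so that $\lambda=1$. Put $y(x)=e^{2x}$, $d\nu=e^x\,d\mu$ and

$$W(t,x)=\frac{x-t}{y(x)-y(t)}=\frac{K_*(x-t)}{2e^{x+t}}.$$

Then $P_t$ is the least squares fit for the measure $W(t,x)\,d\nu(x)$. Its coefficient vector is $M(t)^{-1}b(t)$, where

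$$M(t)=\int v_pv_p^{\mathrm T}W(t,\cdot)\,d\nu,\qquad b(t)=\int v_pf\,W(t,\cdot)\,d\nu .$$

Write $\Delta_0(t)=\det M(t)=(2e^t)^{-p-1}\Delta(t)>0$. Let $J$ be the convex hull of the support of $\mu$. For complex $\eta\notin y(J)$, define the determinant of order $p+2$

$$F(\eta)=\det\int\frac{v_{p+1}(x)\,\{v_p(x)^{\mathrm T},f(x)\}}{y(x)-\eta}\,d\nu(x).$$

*Step* 1. We show that

$$F(\eta)=(-1)^{p+1}\int\frac{r(t)\Delta_0(t)}{y(t)-\eta}\,d\nu(t).\tag{A1}$$

For points $x_0,\ldots,x_{p+1}$, let $V$ be their Vandermonde determinant, let $V_f$ be the determinant with rows $\{v_p(x_i)^{\mathrm T},f(x_i)\}$, and write $y_i=y(x_i)$. By Andréief's identity and partial fractions,

$$(p+2)!\,F(\eta)=\int\frac{VV_f}{\prod_i(y_i-\eta)}\,d\nu^{p+2}=\sum_{i=0}^{p+1}\int\frac{G_i}{y_i-\eta}\,d\nu^{p+2}.$$

Here $G_i=VV_f/\prod_{j\ne i}(y_j-y_i)$, with $G_i=0$ when two points coincide. The $p+2$ integrals are equal by symmetry. They converge absolutely, because

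$$G_0=V(x_1,\ldots,x_{p+1})\,V_f\prod_{j=1}^{p+1}W(x_0,x_j)$$

and $W$ is bounded on $J\times J$. Fix $x_0=t$, expand $V_f$ along its first row, and apply Andréief's identity to each cofactor. This gives

$$\int G_0\,d\nu(x_1)\cdots d\nu(x_{p+1})=(-1)^{p+1}(p+1)!\,\det\begin{pmatrix}M(t)&b(t)\\ v_p(t)^{\mathrm T}&f(t)\end{pmatrix}.$$

The last determinant is $\Delta_0(t)r(t)$, which proves (A1).

Each entry of the matrix defining $F$ is $O(|\eta|^{-1})$, so $F(\eta)=O(|\eta|^{-p-2})$ as $|\eta|\to\infty$. Expanding (A1) in powers of $1/\eta$ yields

$$\int r\,\Delta_0\,y^k\,d\nu=0\qquad(k=0,\ldots,p),\tag{A2}$$

which is (3).

*Step* 2. We show that $r=0$ implies $f\in\pi_p$. For $\eta\notin y(J)$, let

$$C(\eta)=\int v_pv_p^{\mathrm T}(y-\eta)^{-1}\,d\nu .$$

This matrix is definite when $\eta$ is real, and otherwise has a definite imaginary part. Hence it is invertible. There is therefore a unique polynomial $Q_\eta$ of degree at most $p$, with complex coefficients analytic in $\eta$, such that

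$$\int\frac{G(x)\{f(x)-Q_\eta(x)\}}{y(x)-\eta}\,d\nu(x)=0\tag{A3}$$

for every polynomial $G$ of degree at most $p$. As $|\eta|\to\infty$, $Q_\eta$ tends to the least squares fit of $f$ under $\nu$. Taking a Schur complement gives

$$F(\eta)=\det C(\eta)\int\frac{x^{p+1}\{f(x)-Q_\eta(x)\}}{y(x)-\eta}\,d\nu(x).$$

If $r=0$, then $F\equiv0$ by (A1). Thus (A3) holds for every complex polynomial $G$ of degree at most $p+1$.

The functions $M(t)$ and $b(t)$ are analytic for $|\mathrm{Im}\,t|<\pi$, and $\Delta_0>0$ on $J$. Hence the coefficients of $P_t$ are analytic in a complex neighbourhood $U$ of $J$, on which we may assume that $y$ is injective. For $t\in U\setminus J$, take $\eta=y(t)$ and $G(x)=(x-t)x^k$ in (A3), for $k=0,\ldots,p$. These are the normal equations of $P_t$, so $Q_{y(t)}=P_t$.

The coefficients of $Q_\eta$ thus extend analytically across $y(J)$. They are entire and have finite limits at infinity, so they are constant by Liouville's theorem. Hence $P_t$ is one polynomial $Q$ for all $t\in J$, and $f=Sf=Q$.

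*Step* 3. Suppose that $r$ has at most $p$ sign changes, with points $z_1,\ldots,z_k$ as in §2. The product $\prod_j\{y(x)-y(z_j)\}$ has the sign of $\prod_j(x-z_j)$, and by (A2) it is orthogonal to $r\Delta_0$. Hence $r=0$ almost everywhere off $\{z_1,\ldots,z_k\}$. Then (A2) is a Vandermonde system, which forces $r(z_j)\nu(\{z_j\})=0$ for each $j$. Thus $r=0$, and Step 2 gives $f\in\pi_p$. ∎

### Proof of Corollary 2

Fix $L<\infty$. Let $J$ be the convex hull of the support of $X_d$, and let $S_\lambda$ be the smoother for the distribution of $X_d$. The partial residuals in (2) equal $m_d(X_{id})+\varepsilon_i+\xi_i$, where $n^{-1}\sum_i\xi_i^2=o_{\mathrm p}(1)$.

The $\xi_i$ contribute $o_{\mathrm p}(1)$ to the averaged local normal equations, uniformly in $(t,\lambda)\in J\times[0,L]$. The remaining summands are continuous in $(t,\lambda)$ and have an integrable envelope, so the uniform law of large numbers applies. The limiting moment matrices are uniformly positive definite. Hence the uncentred smooth of the partial residuals converges in probability to $S_\lambda m_d(t)$, uniformly on $J\times[0,L]$.

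Centring only adds a constant. A second application of the uniform law shows that, on the event $\hat\lambda_d\le L$,

$$\frac1n\sum_i\{\hat m_d(X_{id})-m_d(X_{id})\}^2\ge\min_{0\le\lambda\le L}\mathrm{var}\{(m_d-S_\lambda m_d)(X_d)\}-o_{\mathrm p}(1).$$

The variance is continuous in $\lambda$ and positive by Corollary 1. Therefore $\mathrm{pr}(\hat\lambda_d\le L)\to0$. ∎

### Two lemmas

The next lemma uses the duality between polynomials of complementary degrees on a finite set; see Borodin (2002). Take $\lambda=1$. Since $S$ is unchanged when $\mu$ is multiplied by a constant, we allow arbitrary positive masses. For a finitely supported measure $\nu$ with at least $q$ atoms, and for $t_1<\cdots<t_q$, put

$$N(t)=\int\frac{v_{q-1}(x)v_{q-1}(x)^{\mathrm T}}{K(x-t)}\,d\nu(x),\qquad \Gamma(\nu;t_1,\ldots,t_q)=\det\{N(t_i)^{-1}v_{q-1}(t_i)\}_{i=1}^q ,$$

whenever the kernel values involved are positive. The vector $N(t)^{-1}v_{q-1}(t)$ lists the coefficients of the polynomial $k_t\in\pi_{q-1}$ determined by

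$$\int\frac{k_t(x)G(x)}{K(x-t)}\,d\nu(x)=G(t)\qquad(G\in\pi_{q-1}).\tag{A4}$$

**Lemma A1.** *Consider $n=p+q+1$ distinct points $x_i$ with masses $\mu_i>0$, and suppose that all $K(x_i-x_j)>0$. Let $\ell_i=\prod_{j\ne i}(x_i-x_j)^{-1}$, and let $\nu$ put mass $\ell_i^2/\mu_i$ at $x_i$. Let $A_T$ be the principal submatrix of $A=I-S$ for a set $T$ of design points $t_1<\cdots<t_q$. Then $\det A_T$ is a positive multiple of $\Gamma(\nu;t_1,\ldots,t_q)$.*

*Proof.* The divided difference $G\mapsto\sum_j\ell_jG(x_j)$ annihilates $\pi_{n-2}$. By counting dimensions, the vectors orthogonal to $\pi_p$ are exactly those with entries $\ell_jG(x_j)$ for some $G\in\pi_{q-1}$. The normal equations at $x_i$ thus give

$$\mu_jK(x_j-x_i)\{f(x_j)-P_{x_i}(x_j)\}=\ell_j\,v_{q-1}(x_j)^{\mathrm T}\beta$$

for some vector $\beta$. Multiply by $\ell_jv_{q-1}(x_j)/\{\mu_jK(x_j-x_i)\}$ and sum over $j$. This gives $N(x_i)\beta=\sum_j\ell_jf(x_j)v_{q-1}(x_j)$, so

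$$A_{ij}=\frac{\ell_i\ell_j}{\mu_iK(0)}\,v_{q-1}(x_i)^{\mathrm T}N(x_i)^{-1}v_{q-1}(x_j).$$

Hence $\det A_T$ is the product of $\Gamma$, a positive Vandermonde determinant and $\prod_{x_i\in T}\ell_i^2/\{\mu_iK(0)\}$. ∎

**Lemma A2.** *Let $K$ be oscillatory of degree $p$ and positive on $(-u_0,u_0)$, where $u_0\le\infty$. Let $q\ge2$, and let $\nu$ have at least $q$ atoms. Suppose that these atoms and $t_1<\cdots<t_q$ together form a set of at most $p+q+1$ points, with diameter less than $u_0$. Then $\Gamma(\nu;t_1,\ldots,t_q)\ge0$.*

*Proof.* First take any equally weighted design of diameter less than $u_0$, and let $T$ omit exactly $p+1$ points. If $\det A_T=0$, some $f\ne0$ vanishes off $T$ and has a residual that vanishes on $T$. Then $f\notin\pi_p$, while the residual has at most $p$ sign changes, a contradiction. The same applies for every $\lambda\in(0,1]$. At $\lambda=0$ the kernel is constant, so $N(t)$ is a constant positive definite matrix and $\det A_T>0$ by Lemma A1. By continuity, $\det A_T>0$ at $\lambda=1$.

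Next take integer masses $\mu_j$. Replace $x_j$ by $\mu_j$ distinct nearby points, and omit one point from each of the $p+1$ clusters outside $T$. The corresponding principal minor is positive. Let the clusters collapse, and use $\det(I-BC)=\det(I-CB)$ to merge coincident points. The minor converges to the determinant whose $j$th column is the column $A_j$ of $A$ if $x_j\in T$, and is $(1-1/\mu_j)A_j+e_j/\mu_j$ otherwise, where $e_j$ is the $j$th unit vector.

Since $A$ annihilates $\pi_p$, each column of $A$ outside $T$ is a combination of the columns in $T$. The limit is therefore $\det A_T/\prod_{x_j\notin T}\mu_j$. Thus $\det A_T\ge0$ for integer masses, and hence for all positive masses.

Finally, enlarge the set in the statement to $p+q+1$ points without increasing its diameter. By Lemma A1, $\Gamma\ge0$ for every measure that charges all these points. Letting the added masses tend to zero completes the proof. ∎

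### Proof of Theorem 2

Write $\kappa(u)=K(u)/u$, and let $u_0\le\infty$ be the first positive zero of $K$.

(a) Take $q=2$, and let $\nu$ have masses $\nu_1,\nu_2$ at $z_1$ and $z_2=z_1+\delta$. Put $t_i=z_i+u$, where $0<\delta<u$ and $u+\delta<u_0$. Using Lagrange polynomials in (A4) gives

$$k_t(z_j)=(-1)^j(t-z_1)(t-z_2)\,\kappa(t-z_j)/(\delta\nu_j).$$

Consequently,

$$\operatorname{sign}\Gamma(\nu;t_1,t_2)=\operatorname{sign}\{\kappa(u-\delta)\kappa(u+\delta)-\kappa(u)^2\}.\tag{A5}$$

There are $4\le p+3$ points, so Lemma A2 and continuity show that $\log\kappa$ is convex on $(0,u_0)$. A convex function cannot tend to $-\infty$ at a finite point. Hence $u_0=\infty$.

(b) Sufficiency follows from Theorem 1. For necessity, let $g(u)=u/K(u)$, which is odd. By (a) and the decay of $K$, the right derivative $\psi$ of $-\log\kappa$ is positive and nonincreasing. Let $s\ge0$ be its limit at infinity. Then $\kappa(z-t)/\kappa(z)\to e^{st}$ as $z\to\infty$.

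*Step* 1. Take $q=3$ and fix $t_1<t_2<t_3$, one of which is zero. Let $z_2>z_1>t_3$, and put $\phi(x)=(x-z_1)(x-z_2)$. Let $\omega$ have two atoms, at $0$ and $-R$, where $R>\max_i|t_i|$. For $\zeta>0$, set

$$\nu=\delta_{z_1}+\delta_{z_2}+\zeta\,\phi^{-2}\omega ,$$

where $\delta_z$ is the unit mass at $z$. There are $6\le p+4$ points in all, so $\Gamma\ge0$ by Lemma A2.

Let $c_t$ be the coefficient of $x^2$ in $k_t$. Use (A4) with $G=\phi$ and with $G(x)=\phi(x)/(x-z_j)$ for $j=1,2$. The resulting linear system for $\zeta c_t$, $k_t(z_1)$ and $k_t(z_2)$ converges as $\zeta\to0$ to the triangular system

$$\zeta c_t\,B(t)=\phi(t),\qquad \frac{\phi'(z_j)k_t(z_j)}{K(z_j-t)}+\zeta c_t\int\frac{d\omega(x)}{(x-z_j)K(x-t)}=\frac{\phi(t)}{t-z_j},$$

where $B(t)=\int d\omega(x)/K(x-t)$. Hence

$$\{\zeta c_t,\ \phi'(z_1)k_t(z_1),\ \phi'(z_2)k_t(z_2)\}\to\frac{\phi(t)}{B(t)}\{1,\ -H(z_1,t),\ -H(z_2,t)\},$$

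with

$$H(z,t)=\kappa(z-t)\int\frac{g(t-x)}{z-x}\,d\omega(x).$$

The map from the coefficients of $k_t$ to the vector on the left has determinant $-\zeta(z_2-z_1)^3$. Since $\phi(t_i)/B(t_i)>0$, we obtain

$$\det\{1,\ H(z_2,t_i),\ H(z_1,t_i)\}_{i=1}^3\ge0.\tag{A6}$$

*Step* 2. Choose $\omega=\delta_0+\theta\kappa(R)\delta_{-R}$ with $\theta>0$, and write $E_R(t)=g(R+t)/g(R)$. Then

$$\frac{z}{\kappa(z)}H(z,t)=\frac{\kappa(z-t)}{\kappa(z)}\Big\{g(t)+\frac{\theta z}{z+R}E_R(t)\Big\}.$$

Scale the columns of (A6) in this way and let $z_2\to\infty$. The second column becomes $e^{st}\{g(t)+\theta E_R(t)\}$, evaluated at the $t_i$.

Suppose that $s>0$. Take $\theta=1$ and let $R\to\infty$, so that $E_R(t)\to e^{st}$. Then let $z_1\to\infty$. The three columns become $1$, $e^{st}g(t)+e^{2st}$ and $e^{st}g(t)$. Dividing the $i$th row by $e^{st_i}$ and performing column operations gives

$$\det\{\cosh(st_i),\ \sinh(st_i),\ g(t_i)\}_{i=1}^3\ge0.\tag{A7}$$

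For $0<a<b$, the determinant at $(0,a,b)$ is $\sinh(sa)g(b)-\sinh(sb)g(a)$. At $(-b,-a,0)$ it is the negative of this quantity. Both are nonnegative, so $g(u)/\sinh(su)$ is constant. This is the stated form of $K$.

*Step* 3. It remains to exclude $s=0$. Since $\kappa$ decays faster than every power, there are $u_k\to\infty$ with $u_k\psi(u_k)\to\infty$. On $[u_k/2,u_k]$, the monotone function $\log\psi$ decreases by $O(\log u_k)$. This interval therefore contains a subinterval of length $2\max_i|t_i|$ on which $\log\psi$ varies by $O(u_k^{-1}\log u_k)$. Let $R_k$ be its centre.

Then $R_k\psi(R_k)\ge u_k\psi(u_k)/2\to\infty$. Also, $E_R(t)=\exp(\int_R^{R+t}\psi)$ and $\psi(R_k)\to0$, so

$$\{E_{R_k}(t_i)-1\}/\psi(R_k)\to t_i .$$

Take $R=R_k$ and $\theta=1/\psi(R_k)$, so that $\theta/R\to0$. Subtract $\theta$ times the first column from the second. Letting $k\to\infty$ and then $z_1\to\infty$ gives $\det\{1,t_i,g(t_i)\}\ge0$. The argument following (A7) now shows that $g(u)/u$ is constant, which contradicts the decay of $K$. ∎

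### Proof of Proposition 1

Take $\lambda=1$ and $x_1<\cdots<x_n$, and write $r_i=r(x_i)$. For fixed $i$, put $a_j=(1,x_i-x_j)^{\mathrm T}$ and $w_j=K(x_j-x_i)$, and define

$$\Lambda_i=\sum_{j\le i}w_j\{f(x_j)-P_{x_i}(x_j)\}a_j,\qquad L=\sum_{j\le i}w_ja_ja_j^{\mathrm T},\qquad R=\sum_{j>i}w_ja_ja_j^{\mathrm T}.$$

Moving the fitting point to $x_{i+1}=x_i+\delta$ multiplies $w_j$ by $e^{-\delta}$ for $j\le i$ and by $e^\delta$ for $j>i$. By the normal equations, the coefficients of the fitted line change by

$$\beta=-2\sinh(\delta)\,(e^{-\delta}L+e^\delta R)^{-1}\Lambda_i .$$

Hence $\Lambda_1=r_1(1,0)^{\mathrm T}$ and $\Lambda_{i+1}=B_i\Lambda_i+r_{i+1}(1,0)^{\mathrm T}$, where

$$B_i=e^{-\delta}\begin{pmatrix}1&0\\ \delta&1\end{pmatrix}\big\{I+2\sinh(\delta)\,L(e^{-\delta}L+e^\delta R)^{-1}\big\}.$$

The matrices $L$ and $\mathrm{adj}\,R$ have nonnegative entries, and

$$L\,\mathrm{adj}(e^{-\delta}L+e^\delta R)=e^{-\delta}(\det L)I+e^\delta L\,\mathrm{adj}\,R .$$

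Thus $B_i$ has nonnegative entries, and its first column is positive.

If the residuals have no sign change, the normal equation $\Lambda_n=0$ forces $r=0$. If they have exactly one, we may suppose that $r_j\ge0$ for $j\le c$, with at least one strict inequality, and that $r_j\le0$ for $j>c$. The second entry of $\Lambda_{c+1}$ is then positive. The same recursion, run from the right, shows that

$$\sum_{j\ge c+1}K(x_j-x_{c+1})\{f(x_j)-P_{x_{c+1}}(x_j)\}(x_j-x_{c+1})\le0 .$$

The normal equations at $x_{c+1}$ say that these two quantities are equal, a contradiction.

Finally, $r=0$ gives $\Lambda_i=0$ and $\beta=0$ at every step. All the fitted lines then coincide, so $f\in\pi_1$. ∎

### Proof of Theorem 3

*Step* 1. We construct a symmetric design on ten points. For the stated kernels, $\log\kappa$ is not convex on the interval where $\kappa>0$. Choose $0<\delta<u$ with $K(u+\delta)>0$ such that the sign in (A5) is negative. Put $\gamma=(u-\delta)/2$, $b=\gamma/2$ and

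$$z_1=R-\gamma-\delta,\qquad z_2=R-\gamma,\qquad t_1=R+\gamma,\qquad t_2=R+\gamma+\delta .$$

The determinant $\Gamma$ in (A5) stays negative when $\nu$ is given small masses at $t_1$ and $t_2$. By Lemma A1, these four points can therefore be given positive masses, not depending on $R$, for which $\det A_T<0$ with $T=\{t_1,t_2\}$. Give their mirror images the same masses, and give mass $w$ to each of $\pm b$. For a compactly supported kernel, take $R=1$ and let $w\to\infty$. For the Gaussian kernel, take $w=1/K(R)$ and let $R\to\infty$.

By the Cauchy–Binet formula, a weighted least squares line with weights $w_j$ is the average of the lines through pairs of data points, with shares proportional to $w_jw_k(x_j-x_k)^2$. Here $z_2+b=R-\gamma/2$ and $t_1-b=R+\gamma/2$. Hence, at the fitting points $b$, $z_1$ and $z_2$, the share of the pair $\{-b,b\}$ tends to one. At $t_1$ and $t_2$, the total share of the pairs within $\{z_1,z_2,t_1,t_2\}$ tends to one. In the Gaussian case the other shares are exponentially small in $R$, while the values of the corresponding lines are $O(R\max|f|)$.

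Represent even functions by their values at $b,z_1,z_2,t_1,t_2$. The matrix of $I-S$ converges to a block lower triangular matrix with diagonal blocks $0$, $I_2$ and $A_T$. Since $I-S$ annihilates constants, it induces a map on even functions modulo constants, and the determinant of that map tends to $\det A_T<0$.

The operator $I-S^{\mathrm c}$ fixes constants and induces the same map on the quotient. After normalizing the masses, we thus obtain a symmetric design $\mu_0$ for which $\det(I-S^{\mathrm c})<0$ on even functions when $\lambda=1$.

*Step* 2. Let $J=[-t_2,t_2]$, and let $\mathscr E$ be the Banach space of even continuous functions on $J$. For every $t\in J$ and $\lambda\in[0,1]$, at least two atoms of $\mu_0$ receive positive weight. For $0\le t\le z_2$ these can be taken to be $\pm b$, and for $z_2\le t\le t_2$ to be $t_1$ and $t_2$.

Hence there is a closed Wasserstein ball $\mathscr N$ of symmetric designs on $J$, centred at $\mu_0$, such that $\Delta(t)$ is bounded away from zero over $\mu\in\mathscr N$, $t\in J$ and $\lambda\in[0,1]$. This ball is convex and weakly compact. The map $(\mu,\lambda,f)\mapsto S^{\mathrm c}f$ from $\mathscr N\times[0,1]\times\mathscr E$ to $\mathscr E$ is continuous. By the Arzelà–Ascoli theorem, it sends bounded sets to relatively compact sets.

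We use two properties of the Leray–Schauder degree (Deimling, 1985, Ch. 2). If a compact linear operator $C$ does not have eigenvalue one, the degree of $I-C$ on the unit ball is $(-1)^j$, where $j$ is the total algebraic multiplicity of the real eigenvalues of $C$ that exceed one. Also, the degree is constant along compact homotopies with no fixed point on the unit sphere.

At $(\mu_0,1)$, the operator $S^{\mathrm c}$ on $\mathscr E$ factors through evaluation at five points. It therefore has the same nonzero eigenvalues, with multiplicities, as its $5\times5$ matrix, and by Step 1 the degree is $-1$. By compactness, we can shrink $\mathscr N$ so that one is not an eigenvalue at $(\mu,1)$ for any $\mu\in\mathscr N$. The degree is then $-1$ for all these designs.

At $\lambda=0$, the least squares line of an even function under a symmetric design is constant. Thus $S^{\mathrm c}=0$ on $\mathscr E$, and the degree is $+1$. For each $\mu\in\mathscr N$ there must therefore be $\lambda_0\in(0,1)$ and a nonzero $f\in\mathscr E$ with $S^{\mathrm c}f=f$.

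If $f$ were linear $\mu$-almost everywhere, then $S^{\mathrm c}f$ would be an even, centred straight line, and so would vanish. Hence $f\notin\pi_1$. The interior of $\mathscr N$ contains designs with smooth positive densities, because these are weakly dense among symmetric designs on $J$. Finally, differentiation under the integral sign shows that $f=S^{\mathrm c}f$ has as many continuous derivatives as $K$. ∎
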